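\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\BCR}{\mathrm{BCR}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ks}{k_{\mathrm{s}}}
\newcommand{\kl}{k_{\mathrm{l}}}
\newcommand{\hks}{\hat{k}_{\mathrm{s}}}

\title{Tight Simple Regret Rates for\\ Optimal-Point Variance Reduction without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

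\begin{abstract}
This paper determines the convergence rate of optimal-point variance reduction (OVR), a one-step lookahead Bayesian optimization method.
The existing guarantee on its Bayesian simple regret (BSR) needs a regularizer and a growing number of Monte Carlo samples, and it is never faster than $T^{-1/2}$ after $T$ queries.
We remove both requirements for general kernels.
For the standard kernels, we also improve the rate.
With any number of samples, even one, unregularized OVR has BSR $\tO(T^{-2/3})$ for the squared exponential kernel and $\tO(T^{-(2\nu-2)/(3\nu-2)})$ for Mat\'ern kernels with $\nu>2$, in every fixed dimension.
Finally, when the acquisition function is computed accurately, we prove matching lower bounds for OVR and show that its cumulative regret is sublinear.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximizer of a costly black-box function.
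It models the function by a Gaussian process (GP) and chooses each query by optimizing an acquisition function (AF).
A one-step lookahead AF scores a query by the posterior that it would produce.
Optimal-point variance reduction (OVR) \cite{nguyen,takeno} is a simple example: it draws Monte Carlo (MC) samples of the maximizer and makes their average posterior standard deviation (STD) as small as possible.

Takeno \cite{takeno} analyzed regularized OVR (ROVR), which adds an exploration bonus with non-increasing weights $c_t>0$.
With $M_t$ samples in iteration $t$, Theorem~4.5 of that paper bounds the Bayesian simple regret (BSR) by
\begin{equation}\label{eq:old}
\sqrt{\frac{C_1\beta_T\gamma_T}{T}}+O\Bigl(\frac{\sqrt{\beta_T}}{Tc_T}\Bigr)+O\Bigl(\frac{\sqrt{\beta_T}}{T}\sum_{t=1}^T\frac{\sqrt{\log M_t}}{\sqrt{M_t}\,c_t}\Bigr),
\end{equation}
where $\beta_T=O(\log T)$ and $\gamma_T$ is the maximum information gain (MIG).
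This gives no guarantee for OVR itself, or for a fixed number of samples.
Takeno left open whether the regularizer is needed, whether the bound can be tightened, and whether sublinear Bayesian cumulative regret (BCR) is attainable.

This paper addresses all three questions. Its contributions are as follows:
\begin{enumerate}
\item Under the assumptions of \eqref{eq:old}, Theorem~\ref{thm:general} gives BSR $\tO(\sqrt{\gamma_T/T})$ for all $c_t\ge0$ and $M_t\ge1$.
\item Our main result, Theorem~\ref{thm:main}, gives the dimension-free exponents in Table~\ref{tab:rates} for OVR with any $M_t\ge1$, under squared exponential (SE) and Mat\'ern kernels.
\item Theorem~\ref{thm:tight} shows that these exponents are exact for accurately computed OVR, under SE kernels and Mat\'ern kernels with $\nu>2$. It also gives a sublinear BCR bound.
\item Theorem~\ref{thm:rovr} improves the rate of ROVR with the weights suggested in \cite{takeno}, to $\tO(1/T)$ for the SE kernel.
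\end{enumerate}

\begin{table}[t]
\centering
\caption{Exponents $a$ in the bounds $\BSR_T=\tO(T^{-a})$ on continuous domains. Larger is better.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
 & SE & Mat\'ern, $\nu>2$ & Mat\'ern, $\nu\le2$\\
\midrule
ROVR, growing $M_t$ \cite{takeno} & $1/2$ & $\nu/(2\nu+d)$ & --\\
Upper confidence bound methods \cite{zheng} & $1/2$ & $1/2$ & --\\
OVR, any $M_t$ (Theorem~\ref{thm:main}) & $2/3$ & $(2\nu-2)/(3\nu-2)$ & $1/2$\\
ROVR, any $M_t$ (Theorem~\ref{thm:rovr}) & $1$ & $(2\nu-2)/(2\nu+d)$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The classical Bayesian analyses \cite{srinivas,russo} give cumulative regret $\tO(\sqrt{T\gamma_T})$.
Iwazaki \cite{iwazaki} and Takeno and Iwazaki \cite{ti} obtained $\tO(\sqrt T)$ with high probability by using the concentration of queries near the maximizer.
Zheng \cite{zheng} proved this order in expectation for upper confidence bound methods on a cube.
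The resulting BSR of $\tO(T^{-1/2})$ is the best published rate that we know of for these priors.
Dividing a BCR bound by $T$ cannot give more, because the BCR is $\Omega(\sqrt T)$ \cite{scarlett,zheng}.
Faster rates are classical for purpose-built algorithms on smooth, strongly concave functions \cite{pt}, but GP sample paths need not be concave.

For lookahead methods, Bect et al.\ \cite{bect} proved consistency, without rates, by a supermartingale argument.
Rates for variance reduction over a target set were derived in \cite{bogunovic,hubotter} under submodularity assumptions, which we do not make.
We take the potential $\EE[\sigma_t(x^*)]$ from \cite{takeno}.

Several of our tools have precedents.
The expected size of the near-optimal set was bounded in \cite{grill} for Brownian motion and in \cite{zheng} for smooth GPs, whereas we need a bound with very small failure probability.
Khanin and Zhang \cite{kz} obtained nondegeneracy of an optimizer from a random linear perturbation and convexity of the optimal value, which is the idea behind Lemma~\ref{lem:growth}.
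Lemma~\ref{lem:rank} parallels the low-rank approximation of elliptic inverses \cite{bh}, and its proof uses the conjugation method of Combes and Thomas \cite{ct}.
Lemma~\ref{lem:step} uses Rudelson's symmetrization argument \cite{rudelson}.
Our lower bound reflects the conflict between simple and cumulative regret identified in \cite{bms}.

\section{Preliminary}

\paragraph{Bayesian optimization}
Let $x^*$ maximize $f$ over $\cX\subset\RR^d$.
In iteration $t$ we query $x_t\in\cX$ and observe $y_t=f(x_t)+\varepsilon_t$.
Write $\cD_t=((x_i,y_i))_{i\le t}$, with $\cD_0$ empty, and $\EE_t=\EE[\,\cdot\mid\cD_t]$.
Let $p_t$ be the law of $x^*$ given $\cD_t$, and let $|\cdot|$ be the Euclidean norm.

\paragraph{Regularity assumptions}
Throughout, $f\sim\mathcal{GP}(0,k)$ with $k\le1$, and the $\varepsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $f$.
The first setting below is that of \cite{takeno}.

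\begin{assumption}\label{as:general}
Either $\cX$ is finite, or $\cX\subset[0,r]^d$ is compact and convex and there are $a\ge1$ and $b,L_k>0$ such that $\EE[(f(x)-f(z))^2]\le L_k^2\|x-z\|_1^2$ for all $x,z$ and $\Pr(\max_j\sup_\cX|\partial_jf|>y)\le ade^{-y^2/b^2}$ for all $y>0$.
\end{assumption}

In the finite case, set $\beta_T=2\log(1+|\cX|T)$.
Otherwise, set $\beta_T=2\log(1+(1+drTL)^dT)$ with $L=\max\{L_k,b(\sqrt{\log(ad)}+\sqrt\pi/2)\}$.

\begin{assumption}\label{as:kernel}
The domain $\cX$ is compact and convex with nonempty interior.
The kernel is either the SE kernel $\exp(-|x-z|^2/(2\ell^2))$ or the Mat\'ern kernel $\int e^{\mathrm i\xi\cdot(x-z)}\hat k(\xi)d\xi$, where $\hat k(\xi)\propto(2\nu/\ell^2+|\xi|^2)^{-\nu-d/2}$, $\nu>0$, and $k(x,x)=1$.
\end{assumption}

Under Assumption~\ref{as:kernel}, we regard $f$ as a continuous process on $\RR^d$ and assign $\nu=\infty$ to the SE kernel.
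For $\nu>2$, the paths are $C^2$, and we define
\[
\theta=\frac{1-1/\nu}{3/2-1/\nu}=\frac{2\nu-2}{3\nu-2}\in\Bigl(\frac12,\frac23\Bigr].
\]
Positive constants $c,C$ may change between lines and depend only on $(k,\cX,\sigma)$, while $C_\sigma$ depends only on $\sigma$.
We write $A\lesssim B$ or $A=\tO(B)$ if $A\le C(\log T)^CB$ for all $T\ge C$.
Under Assumption~\ref{as:kernel}, we always take $T\ge C$.

\paragraph{Gaussian process model}
Let $\mu_t$, $k_t$ and $\sigma_t$ be the posterior mean, covariance and STD given $\cD_t$.
Let $\cH$ be the reproducing kernel Hilbert space of $k$, and set $\phi(x)=k(\cdot,x)$ and $W_t=\sigma^{-2}\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$.
Then $k_t(x,z)=\langle\phi_t(x),\phi_t(z)\rangle$ with $\phi_t=(I+W_t)^{-1/2}\phi$.
Put $\rho_t(x,z)=\|\phi_t(x)-\phi_t(z)\|_\cH$.
If $\Lambda$ is a point evaluation, or a partial derivative that is bounded on $\cH$, the Cauchy--Schwarz inequality gives
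\begin{equation}\label{eq:var}
\operatorname{Var}(\Lambda f\mid\cD_t)\ge\frac{(\Lambda v)^2}{\|v\|_\cH^2+\sigma^{-2}\sum_{i\le t}v(x_i)^2}\qquad(0\ne v\in\cH).
\end{equation}
Under Assumption~\ref{as:kernel}, the choice $v=\phi(z)$ yields $\sigma_t(z)\ge b_t:=(1+t/\sigma^2)^{-1/2}$.

\paragraph{Maximum information gain}
The MIG is $\gamma_T=\sup_{x_1,\dots,x_T}\frac12\log\det(I+W_T)$.
It is $\tO(1)$ for SE kernels and $\tO(T^{d/(2\nu+d)})$ for Mat\'ern kernels with $\nu>1/2$ \cite{srinivas,iwazaki}.
By \cite[Lemmas 5.3 and 5.4]{srinivas}, every query sequence satisfies
\begin{equation}\label{eq:mig}
\sum_{t<T}\sigma_t^2(x_{t+1})\le C_1\gamma_T,\qquad C_1=2/\log(1+\sigma^{-2}).
\end{equation}

\paragraph{Performance measure}
Let $\hat x_T$ maximize $\mu_T$ over $\cX$.
We study $\BSR_T=\EE[f(x^*)-f(\hat x_T)]$ and $\BCR_T=\EE\sum_{t\le T}(f(x^*)-f(x_t))$.
The former is non-increasing in $T$ because $\max_\cX\mu_t$ is a submartingale.

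\section{OVR and Regularized OVR}

Given $\cD_t$, draw $M_{t+1}$ fresh independent samples $z_j\sim p_t$, and let $q_t$ be their empirical measure.
We also allow $M_{t+1}=\infty$, which means $q_t=p_t$.
Algorithm~1 of \cite{takeno} selects
\begin{equation}\label{eq:alg}
x_{t+1}\in\argmin_{x\in\cX}\Bigl\{\int\sigma_{t+1}(z\mid x)\,q_t(dz)-c_{t+1}\sigma_t(x)\Bigr\},\qquad
\sigma_{t+1}^2(z\mid x)=\sigma_t^2(z)-\frac{k_t(x,z)^2}{\sigma^2+\sigma_t^2(x)}.
\end{equation}
OVR is the case $c_t\equiv0$.
As in \cite{takeno}, posterior sampling and AF minimization are taken to be exact.
Ties are broken by any measurable rule.

Define the gain $\Delta_t(x,z)=\sigma_t(z)-\sigma_{t+1}(z\mid x)$, and let $u_x(z)=k_t(x,z)/\sqrt{\sigma_t(z)}$ with $0/0=0$.
Since $0\le\sigma_{t+1}(z\mid x)\le\sigma_t(z)$,
\begin{equation}\label{eq:gain}
\frac{u_x(z)^2}{2(\sigma^2+\sigma_t^2(x))}\le\Delta_t(x,z)\le\frac{u_x(z)^2}{\sigma^2}.
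\end{equation}
Write $\|\cdot\|_q$ for the $L^2(q)$ norm and set $C_2=2(1+\sigma^{-2})$. Then \eqref{eq:alg} and \eqref{eq:gain} imply
\begin{equation}\label{eq:select}
\|u_x\|_{q_t}^2\le C_2\|u_{x_{t+1}}\|_{q_t}^2\qquad\text{if }c_{t+1}=0\text{ or }\sigma_t(x)\ge\sigma_t(x_{t+1}).
\end{equation}
We track the quantities
\[
s_t=\EE_t\sigma_t(x^*),\quad S_t=\EE s_t,\quad G_t=\EE_t\!\int\!\Delta_t(x_{t+1},z)\,p_t(dz),\quad G_t^\star=\max_{x\in\cX}\int\!\Delta_t(x,z)\,p_t(dz).
\]
Because $x_{t+1}$ and $x^*$ are independent given $\cD_t$,
\begin{equation}\label{eq:drift}
\EE_ts_{t+1}=s_t-G_t,\qquad \EE G_t=S_t-S_{t+1}.
\end{equation}

\section{Analysis}

We first bound the true gain $G_t$ of a query chosen from MC samples, and then convert these bounds into regret guarantees.

\subsection{Analysis of Monte Carlo Estimation}\label{sec:mc}

With few samples, the estimated AF need not be close to the exact one.
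We therefore bound $G_t$ directly.
For general kernels, a large $s_t$ forces either a large gain or a query with a large STD.

\begin{lemma}[Gain for general kernels]\label{lem:step}
Suppose that Assumption~\ref{as:general} holds.
Let $\chi(M)=1+\log(2M)\min\{1,(\gamma_T/M)^{2/3}\}$ and $\chi(\infty)=1$.
For all $t<T$, $c_{t+1}\ge0$ and $M_{t+1}\ge1$,
\[
s_t\le C_\sigma\Bigl(\sqrt{\gamma_T/T}+(\gamma_TG_t)^{1/3}+\sqrt{\chi(M_{t+1})\,\EE_t\sigma_t^2(x_{t+1})}\Bigr).
\]
\end{lemma}

See Appendix~\ref{app:step} for the proof.
For SE and Mat\'ern kernels, the gain controls the whole covariance function at the maximizer. Define
\[
m_t(z)=\max_{x\in\cX}|k_t(x,z)|,\qquad F_t(z)=\max_{x\in\cX}|u_x(z)|=m_t(z)/\sqrt{\sigma_t(z)},
\]
and note that $\sigma_t^{3/2}\le F_t\le1$.

\begin{lemma}[Gain for SE and Mat\'ern kernels]\label{lem:key}
Suppose that Assumption~\ref{as:kernel} holds, $t<T$ and $c_{t+1}=0$.
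There is a $\cD_t$-measurable $e_t\in[0,1]$ with $\EE e_t\le T^{-10}$ such that, uniformly over $1\le M_{t+1}\le\infty$,
\[
\bigl(\EE_tF_t(x^*)\bigr)^2\lesssim G_t+e_t,\qquad \EE_t[F_t(x^*)^2]\lesssim G_t^\star+e_t.
\]
\end{lemma}

See Appendix~\ref{app:key} for the proof. Neither inequality involves the MIG.

\subsection{Regret Analysis}\label{sec:regret}

All results in this section are proved in Appendix~\ref{app:regret}.

\begin{theorem}[BSR bound for general kernels]\label{thm:general}
Suppose that Assumption~\ref{as:general} holds, and let $\chi_T=\max_{T/2<t\le T}\chi(M_t)$.
For any sequences $c_t\ge0$ and $1\le M_t\le\infty$, the rule \eqref{eq:alg} satisfies
\[
\BSR_T\le C_\sigma\sqrt{\frac{\chi_T\beta_T\gamma_T}{T}}+\frac{2+\sqrt{\beta_T}}{T}.
\]
\end{theorem}

We always have $\chi_T=O(\log(2+\gamma_T))$.
Moreover, $\chi_T=O(1)$ if $M_t$ is bounded, or if $M_t=\Omega(t)$ and $\gamma_T=O(T/\log^{3/2}T)$.
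In these cases, the leading term of \eqref{eq:old} is recovered up to a constant without regularization.

\begin{theorem}[BSR bound for OVR]\label{thm:main}
Suppose that Assumption~\ref{as:kernel} holds.
Uniformly over all sequences $1\le M_t\le\infty$, OVR satisfies
\[
\BSR_T=\begin{cases}
\tO\bigl(T^{-2/3}\bigr)&\text{for the SE kernel},\\
\tO\bigl(T^{-(2\nu-2)/(3\nu-2)}\bigr)&\text{for Mat\'ern kernels with }\nu>2,\\
\tO\bigl(T^{-1/2}\bigr)&\text{for Mat\'ern kernels with }0<\nu\le2.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Matching lower bound and BCR bound]\label{thm:tight}
Suppose that Assumption~\ref{as:kernel} holds with $2<\nu\le\infty$, and run OVR with $t^5\le M_t\le\infty$. Then
\[
\BSR_T\gtrsim T^{-\theta},\qquad \BCR_T=\tO\bigl(T^{(5-4\theta)/(4-2\theta)}\bigr)=o(T).
\]
\end{theorem}

\begin{theorem}[BSR bound for ROVR]\label{thm:rovr}
Suppose that Assumption~\ref{as:kernel} holds with $2<\nu\le\infty$, and that $c_t\ge a_1\log^{-a_2}(e+t)$ for some $a_1,a_2>0$.
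For any $M_t\ge1$, we have $\BSR_T=\tO((\gamma_T/T)^{1-1/\nu})$, with constants that also depend on $a_1,a_2$.
\end{theorem}

\paragraph{Proof sketch}
Consider Theorem~\ref{thm:main} and ignore logarithms and tail events.
Lemma~\ref{lem:key} gives $S_t-S_{t+1}\gtrsim S_t^3$, so $S_t\lesssim t^{-1/2}$.
Some $t\in[T/2,T)$ therefore has gain at most $T^{-3/2}$, and a second use of the lemma gives $m_t(x^*)\lesssim1/T$.
Let $z,z'$ be independent draws from $p_t$.
The regret is at most $\rho=\rho_t(z,z')$, and quadratic growth of $f$ gives $|z-z'|\lesssim\sqrt\rho$.
The function $v=k_t(\cdot,z)-k_t(\cdot,z')$ has supremum norm at most $1/T$ and $\cH$-norm at most $\rho$.
Interpolating between these norms bounds $\nabla v$, which gives
\[
\rho^2=v(z)-v(z')\lesssim\sqrt\rho\;T^{-(1-1/\nu)}\rho^{1/\nu},\qquad\text{that is,}\qquad\rho\lesssim T^{-\theta}.
\]
For Theorem~\ref{thm:tight}, we show that $\sigma_T(x^*)$ is very close to its minimum possible value $b_T$.
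Most queries must then lie near $x^*$.
This bounds the BCR, and it also limits what the data reveal about the gradient there.

\paragraph{Comparison with existing bounds}
For $\nu=5/2$ and $d=4$, the exponent rises from $5/18$ in \eqref{eq:old} to $6/11$.
For every $\nu>2$, it exceeds the exponent $1/2$ implied by \cite{zheng}.
The lower bound concerns OVR and not all algorithms.
Indeed, for the SE kernel, Theorems~\ref{thm:tight} and~\ref{thm:rovr} show that ROVR is polynomially faster than exact OVR.

\section{Conclusion}

OVR converges with neither regularization nor a growing MC sample.
For SE kernels and Mat\'ern kernels with $\nu>2$, its BSR is $\tO(T^{-\theta})$ with $\theta>1/2$, and no larger exponent holds for all sample sizes.

\paragraph{Limitations and future work}
The logarithmic factors depend on $d$ and are not optimized.
The lower bound and the BCR bound need an accurate AF, so OVR with few samples might converge faster than $T^{-\theta}$.
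We do not claim that the BCR exponent, which is $7/8$ for the SE kernel, is tight.
Errors from approximate posterior sampling are not covered.

\appendix

\section{Auxiliary Results}

We use three published results.
\begin{itemize}
\item[(R1)] Under Assumption~\ref{as:general}, $\BSR_T\le\sqrt{\beta_T}S_T+(2+\sqrt{\beta_T})/T$ \cite[Appendix C]{takeno}. That derivation does not use the query rule. If $\cX$ is compact and $\rho_0(x,z)\le L_k\|x-z\|_1$, the expected supremum error of the AF with $M$ samples, given the data, is at most $C\sqrt{\log(2M)/M}$ \cite[Theorem 4.3]{takeno}.
\item[(R2)] For symmetric $n\times n$ matrices $B_j$ and independent uniform signs $\epsilon_j$, we have $\EE\|\sum\epsilon_jB_j\|\le(2\log(2n)\|\sum B_j^2\|)^{1/2}$ \cite[Theorem 4.1.1]{tropp}.
\item[(R3)] On a convex body of minimal width $h$, a polynomial $P$ of degree $n$ satisfies $\sup|\nabla P|\le4n^2h^{-1}\sup|P|$ \cite{wilhelmsen}.
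\end{itemize}
For the rest of this appendix, Assumption~\ref{as:kernel} holds and $t\le T$.

\begin{lemma}[Confidence bounds]\label{lem:conf}
Let $\bar f=f-\mu_t$ and $w=C\sqrt{\log T}$.
Given $\cD_t$, with probability at least $1-T^{-20}$, all $x,z\in\cX$ satisfy $|\bar f(x)|\le w\sigma_t(x)$ and $|\bar f(x)-\bar f(z)|\le w\rho_t(x,z)+T^{-2}$.
\end{lemma}
\begin{proof}
We have $\rho_t\le\rho_0\le C|x-z|^c$.
By Dudley's bound and Gaussian concentration, there is a $C'$ such that, with conditional probability at least $1-T^{-21}$, both $\rho_t(x,z)$ and $|\bar f(x)-\bar f(z)|$ are at most $T^{-3}$ whenever $|x-z|\le T^{-C'}$.
Apply a Gaussian union bound to the points and pairs of a $T^{-C'}$-net.
In the first claim, $\sigma_t\ge b_T$ absorbs the discretization error.
\end{proof}

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $K=\sup_{x\in\cX\setminus\{x^*\}}|x-x^*|^2/(f(x^*)-f(x))$.
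Then $\Pr(K>y)\le C/y$.
In particular, $x^*$ is almost surely unique, and $\bar K=1+\min\{K,T\}$ satisfies $\EE\bar K\lesssim1$.
\end{lemma}
\begin{proof}
For a unit vector $\psi\in\cH$, write $f=g+\xi\psi$ with $\xi\sim\mathcal N(0,1)$ independent of $g$, and condition on $g$.
The function $\Phi(v)=\max_\cX(g+v\psi)$ is convex and $1$-Lipschitz, so $\Phi''$ is a measure of mass at most $2$.
Let $\Theta=\sup_{r>0}\Phi''([\xi-r,\xi+r])/r$.
The Hardy--Littlewood maximal inequality and the bounded density of $\xi$ give $\Pr(\Theta>y)\le C/y$.
If $\Theta<\infty$, then $\Phi'(\xi)$ exists and equals $\psi(x^*)$. Hence, for all $r\in\RR$ and $x\in\cX$,
\[
f(x)+r\psi(x)\le\Phi(\xi+r)\le f(x^*)+r\psi(x^*)+\Theta r^2/2.
\]
Optimizing over $r$ gives $(\psi(x)-\psi(x^*))^2\le2\Theta(f(x^*)-f(x))$.
Apply this to the normalizations of $\psi_0=e^{-|x|^2/(2\ell^2)}$ and $\psi_j=x^{(j)}\psi_0$, where $x^{(j)}$ is the $j$-th coordinate.
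These functions lie in $\cH$.
Since $x^{(j)}=\psi_j/\psi_0$ and $\min_\cX\psi_0>0$, we have $|x-x^*|^2\le C\sum_{j=0}^d(\psi_j(x)-\psi_j(x^*))^2$.
A union bound finishes the proof.
\end{proof}

\begin{lemma}[Near-optimal set]\label{lem:cover}
Let $k$ be Mat\'ern and $\varepsilon\ge1/T$.
With probability at least $1-T^{-20}$, the set $\{x\in\cX:f(x)\ge f(x^*)-\varepsilon\}$ is covered by $\tO(1)$ balls of radius $\varepsilon^{1/\nu}$.
\end{lemma}
\begin{proof}
Divide the cubes of a grid of side $h\le1$ into $2^d$ parity classes.
Let $Q_1,\dots,Q_n$ be the cubes of one class that meet $\cX$.
By rescaling a fixed smooth bump, choose functions $\varphi_j$ with disjoint supports and $\varphi_j=1$ on $Q_j$.
For each integer $l\ge0$, the squared Sobolev $H^l$ norm of $\sum a_j\varphi_j$ is at most $C_lh^{d-2l}\sum a_j^2$.
As $\cH=H^{\nu+d/2}(\RR^d)$ with equivalent norms, interpolation gives $\|ch^\nu\sum a_j\varphi_j\|_\cH^2\le\sum a_j^2$.
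Thus $k-c^2h^{2\nu}\sum\varphi_j\otimes\varphi_j$ is a covariance, and in law $f=g+ch^\nu\sum\xi_j\varphi_j$ with $g$ and the standard normal $\xi_j$ independent.
Given $g$, the variables $Y_j=\max_{Q_j\cap\cX}f/(ch^\nu)$ are independent Gaussians of variance one.

Take $\lambda=C\log T$ and define $h$ by $ch^\nu=\varepsilon\sqrt\lambda$, with $C$ large enough that $n\le e^\lambda$.
Each cube is covered by $\tO(1)$ balls of radius $\varepsilon^{1/\nu}$.
If this $h$ exceeds $1$, then $O(1)$ cubes cover $\cX$ and we are done.
Otherwise it suffices to show that $O(\lambda)$ indices satisfy $Y_j\ge\max_iY_i-\lambda^{-1/2}$, and we may assume $n>\lambda$.

Condition on $g$ and choose $y$ with $\sum_j\Pr(Y_j>y)=\lambda$. Then $\Pr(\max_jY_j\le y)\le e^{-\lambda}$.
The normal hazard rate at $v$ is at most $1+v_+$.
So if $y-\EE Y_j\le3\sqrt\lambda$, then $\Pr(Y_j>y-\lambda^{-1/2})\le e^4\Pr(Y_j>y)$.
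For the other $j$, this probability is at most $e^{-2\lambda}\le1/n$.
The number $N$ of indices with $Y_j>y-\lambda^{-1/2}$ therefore has mean at most $e^4\lambda+1$.
Since $\EE e^N\le e^{2\EE N}$, we have $N\le2\EE N+\lambda$ except with probability $e^{-\lambda}$.
A union bound over the classes completes the proof.
\end{proof}

\begin{lemma}[Approximation and interpolation]\label{lem:poly}
\leavevmode
\begin{itemize}
\item[(a)] For Mat\'ern kernels and any ball of radius $h$, there is an $\cH$-valued polynomial $\pi$ of degree at most $\lfloor\nu\rfloor$ with $\|\phi-\pi\|_\cH\le Ch^\nu$ on the ball. If $\nu>1$, also $\|\partial_j(\phi-\pi)\|_\cH\le Ch^{\nu-1}$ there. For the SE kernel, degree $O(\log T)$ makes both errors at most $T^{-3}$ on $\cX$.
\item[(b)] Let $\nu>2$. If $\|v\|_\cH\le\rho$, $\sup_\cX|v|\le a$ and $a\ge T^{-3}\rho$, then $\sup_\cX|\nabla v|\lesssim a^{1-1/\nu}\rho^{1/\nu}$.
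\end{itemize}
\end{lemma}
\begin{proof}
(a) Center the ball at $0$ and identify $\phi(x)$ with $e^{\mathrm i\xi\cdot x}\in L^2(\hat k)$.
Let $\pi$ be its Taylor polynomial of degree $n=\lfloor\nu\rfloor$ in $x$, multiplied by $1\{|\xi|\le1/h\}$.
For derivatives of order $l\in\{0,1\}$ with $l<\nu$, the squared error is at most
\[
C\int|\xi|^{2l}\min\{1,h|\xi|\}^{2(n+1-l)}|\xi|^{-2\nu-d}d\xi\le Ch^{2\nu-2l}.
\]
For the SE kernel, omit the indicator and use $\int|\xi|^{2n}\hat k/(n!)^2\le C^n/n!$.

(b) Since $|v|\le\|v\|_\cH$, we may assume $0<a\le\rho$.
Put $h=(a/\rho)^{1/\nu}$, which is $1$ for the SE kernel.
For $x\in\cX$, the body $x+h(\cX-x)$ lies in $\cX$.
On it, (a) provides $P=\langle v,\pi\rangle$ with $|P|\le Ca$ and $|\nabla(v-P)|\le Ca/h$.
By (R3), $|\nabla P(x)|\lesssim a/h$.
\end{proof}

\begin{lemma}[Local rank of the posterior covariance]\label{lem:rank}
Let $k$ be Mat\'ern.
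For any $x_1,\dots,x_t$ and any ball $B$ of radius $h\le1$, there is a space of continuous functions of dimension $\tO(1)$ that approximates every $k_t(x,\cdot)$, $x\in\cX$, uniformly on $B$ to within $Ch^{2\nu}+T^{-2}$.
For the SE kernel, the same holds on all of $\cX$ with error $T^{-2}$.
\end{lemma}
\begin{proof}
The SE case follows from Lemma~\ref{lem:poly}(a), since $\|k_t(x,\cdot)\|_\cH\le1$.
For Mat\'ern kernels, center $B$ at $0$.
We build one space for $x\in2B$ and one for $x\notin2B$, and take their sum.

\emph{Nearby points.}
Write $\phi=\pi+r$ on $2B$ by Lemma~\ref{lem:poly}(a), and let $A=(I+W_t)^{-1}$. Then
\[
k_t(x,z)=\langle A\pi(x),\phi(z)\rangle+\langle Ar(x),\pi(z)\rangle+\langle Ar(x),r(z)\rangle.
\]
As functions of $z$, the first two terms lie in a fixed space of dimension $O(1)$.
The third has absolute value at most $Ch^{2\nu}$.

\emph{Distant points.}
Let $\eta$ be the dilation by $h$ of a fixed smooth function with values in $[0,1]$, so that $\eta=1$ on $B$ and $\eta=0$ off $2B$.
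Put $\lambda=4\log T$ and $\omega=e^{\lambda\eta}$.
For a kernel $g$, put $g^\omega(x,y)=\omega(x)g(x,y)/\omega(y)$.
Let $\alpha=\nu+d/2$ and $\delta=c_0h/\lambda$, with $c_0\le1$ chosen below.
Splitting the integral
\[
\hat k(\xi)=C\int_0^\infty\tau^{\alpha-1}e^{-\tau(2\nu/\ell^2+\xi\cdot\xi)}d\tau
\]
at $\tau=\delta^2$ gives $k=\ks+\kl$, where $\ks$ corresponds to $\tau\le\delta^2$.

\emph{The short-range part.}
Uniformly in $\delta\le1$, $\hks(\xi)$ is within constant factors of $\delta^{2\alpha}(1+\delta|\xi|)^{-2\alpha}$.
Hence $\hks(\xi+p)\le C(1+\delta|p|)^{2\alpha}\hks(\xi)$ for real $p$.
The integral formula also shows that $\hks$ is entire and that $|\hks(\xi+\mathrm ip)|\le e^{\delta^2|p|^2}\hks(\xi)$.
So $|\hks(\xi+\zeta)|\le C\hks(\xi)$ for complex $|\zeta|\le1/\delta$.
Cauchy's estimate on a polydisc now bounds the directional derivatives:
\[
|\partial_{p_1}\cdots\partial_{p_n}\hks(\xi)|\le C(n\delta)^n\,\hks(\xi)\prod_j|p_j|.
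\]
For finitely supported signed measures $a,a'$, write $g[a,a']=\iint g\,da\,da'$ and $\hat a(\xi)=\int e^{\mathrm i\xi\cdot x}da$, and let $\|a\|^2=\ks[a,a]=\int|\hat a|^2\hks$.
With $\eta(x)=\int\hat\eta(p)e^{\mathrm ip\cdot x}dp$, we have
\[
\eta(x)-\eta(y)=\int\!\!\int_0^1\mathrm ip\cdot(x-y)\,e^{\mathrm ivp\cdot x+\mathrm i(1-v)p\cdot y}\,\hat\eta(p)\,dv\,dp.
\]
Insert this $n$ times into $g_n(x,y)=(\eta(x)-\eta(y))^n\ks(x,y)$, and set $P=\sum v_jp_j$ and $Q=\sum(1-v_j)p_j$. Then
\begin{align*}
|g_n[a,a']|&\le\iiint|\hat a(\xi+P)|\,|\hat a'(\xi-Q)|\,|\partial_{p_1}\cdots\partial_{p_n}\hks(\xi)|\prod_j|\hat\eta(p_j)|\,d\xi\,dv\,dp\\
&\le C(C_0n\delta/h)^n\|a\|\|a'\|,
\end{align*}
where $C_0=h\int|\hat\eta(p)||p|(1+h|p|)^{2\alpha}dp$ does not depend on $h$.
The last step uses Cauchy--Schwarz in $\xi$, the shift bound for $\hks$, and $1+\delta\max\{|P|,|Q|\}\le\prod_j(1+h|p_j|)$.
Now $\ks^\omega-\ks=\sum_{n\ge1}\lambda^ng_n/n!$ and $n^n\le e^nn!$.
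A small enough $c_0$ therefore gives $|(\ks^\omega-\ks)[a,a']|\le\|a\|\|a'\|$.
It follows that $\ks^\omega[a,a]\ge0$ and $|\ks^\omega|\le2$.

\emph{The long-range part.}
The kernel $\kl$ is a mixture, of mass at most one, of the kernels $e^{-|x-y|^2/(4\tau)}$ with $\tau\ge\delta^2$.
For $x\in2B$ and any $y$, the entire function $\zeta\mapsto\kl(\zeta x,y)$ is thus bounded by $e^{4h^2/\delta^2}=e^{4\lambda^2/c_0^2}$ on $|\zeta|\le2$.
So the Taylor polynomial of $\kl(\cdot,y)$ of degree $O(\lambda^2)$ has error at most $e^{-3\lambda}$ on $2B$.
Use this approximation in $x$ in the first term, and in $y$ in the second term, of
\[
\kl^\omega-\kl=(\omega(x)-1)\kl(x,y)\omega(y)^{-1}+\kl(x,y)(\omega(y)^{-1}-1).
\]
We obtain $k^\omega=k'+R$, where $R$ is continuous of rank $N_0=O(\lambda^{2d})$ and $|k'-\ks^\omega-\kl|\le2e^{-2\lambda}$.

\emph{Conditioning.}
Let $X=(x_1,\dots,x_t)$, and for a kernel $g$ define
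\[
\mathcal S g(z,x)=g(z,x)-g(z,X)\bigl(g(X,X)+\sigma^2I\bigr)^{-1}g(X,x).
\]
We have $|k'|\le4$.
For $a\in\RR^t$, we also have $a^\top(k'(X,X)+\sigma^2I)a\ge(\sigma^2-2T^{-7})|a|^2\ge\sigma^2|a|^2/2$.
The inverse thus has norm at most $2/\sigma^2$, and $|\mathcal Sk'|\le4+32T/\sigma^2$.
Replacing $k'$ by $k^\omega$ in its four occurrences, one at a time, shows that $\mathcal Sk^\omega-\mathcal Sk'$ has rank at most $4N_0$.
Diagonal matrices commute with $\sigma^2I$, so $\mathcal Sk^\omega=k_t^\omega$.
For $z\in B$ and $x\notin2B$, this equals $T^4k_t(z,x)$.
On that set, $k_t$ is therefore within $T^{-4}(4+32T/\sigma^2)\le T^{-2}$ of a kernel of rank at most $4N_0$.
\end{proof}

\section{Proof for Section~\ref{sec:mc}}

We condition on $\cD_t$ and write $p=p_t$, $q=q_t$, $M=M_{t+1}$ and $u=u_{x_{t+1}}$.
By \eqref{eq:gain}, $\EE_t\|u\|_p^2\le C_\sigma G_t$ and $\max_x\|u_x\|_p^2\le C_\sigma G_t^\star$.

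\subsection{Proof for General Kernels}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We may assume $s_t>0$, so that $\gamma_T>0$.

\emph{A subspace.}
Let $W$ be the operator $W_T$ of an auxiliary design that always queries a point of largest posterior variance.
By \eqref{eq:mig} and monotonicity of the variance, $\langle\phi(x),(I+W)^{-1}\phi(x)\rangle\le C_1\gamma_T/T$ on $\cX$.
At most $D=3\gamma_T$ eigenvalues of $W$ are $\ge1$, and every $\phi(x)$ is within $\varsigma=\sqrt{2C_1\gamma_T/T}$ of the span of their eigenvectors.
Applying the contraction $(I+W_t)^{-1/2}$ gives a subspace $U$ with $\dim U\le D$ and $\operatorname{dist}(\phi_t(x),U)\le\varsigma$ on $\cX$.

\emph{The empirical gain.}
Put $a=\sigma_t(x_{t+1})$, $A^2=\EE_ta^2$, $\Gamma=\|u\|_q^2$, $\tau=\frac12\int\sigma_t\,dq$ and $\psi=\phi_t/\sqrt{\sigma_t}$.
Suppose that $\tau\ge a+2\varsigma$, and let $B=\int_{\{\sigma_t>\tau\}}\psi\otimes\psi\,dq$.
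Then $\tr B\ge\tau$, and \eqref{eq:select} gives
\[
\tr B^2\le\int_{\{\sigma_t>\tau\}}\frac{\|u_z\|_q^2}{\sigma_t(z)}\,q(dz)\le\frac{C_2\Gamma}{\tau}.
\]
Splitting the trace over $U$ and $U^\perp$ yields $\tau\le\sqrt{D\tr B^2}+\varsigma^2/\tau$, so $\tau^3\le2C_2D\Gamma$.
Thus, in all cases,
\begin{equation}\label{eq:emp1}
(\tau-a-2\varsigma)_+^3/D\le2C_2\Gamma.
\end{equation}
This proves the lemma if $M=\infty$.
For $M<\infty$, let $\hat y=\max_j\sigma_t(z_j)$ and $y=\EE_t\hat y\ge s_t$.
Applying \eqref{eq:select} at a sample that attains $\hat y$ gives
\begin{equation}\label{eq:emp2}
(\hat y-a)_+^3/M\le C_2\Gamma.
\end{equation}

\emph{The true gain.}
Let $\lambda=8y\log(2M)/M$ and $v_j=(\int\psi\otimes\psi\,dp+\lambda I)^{-1/2}\psi(z_j)$, and set $\Theta=\|M^{-1}\sum v_j\otimes v_j\|$.
Note that $\|v_j\|^2\le\hat y/\lambda$.
Symmetrization, followed by (R2) on the span of the $v_j$, gives
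\[
\EE_t\Theta\le1+2\sqrt{2\log(2M)/M}\;\EE_t\sqrt{\hat y\Theta/\lambda}\le1+\sqrt{\EE_t\Theta}.
\]
Hence $\EE_t\Theta\le3$.
Since $\Gamma\le\Theta(\|u\|_p^2+\lambda a^2)$, Cauchy--Schwarz yields $(\EE_t\sqrt\Gamma)^2\le C_\sigma(G_t+\lambda A^2)$.

We may assume $s_t\ge4(A+2\varsigma)$.
Then \eqref{eq:emp1}, \eqref{eq:emp2} and Jensen's inequality give
\[
y^3/M+s_t^3/D\le C_\sigma(G_t+\lambda A^2).
\]
If $G_t\ge\lambda A^2$, we get $s_t^3\le C_\sigma\gamma_TG_t$.
Otherwise, we use that the left side is at least $(ys_t^2/M)\max\{1,(M/D)^{2/3}\}$, by $y\ge s_t$ and the weighted AM--GM inequality.
This gives $s_t^2\le C_\sigma\chi(M)A^2$.
\end{proof}

\subsection{Proof for SE and Mat\'ern Kernels}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Localization.}
Let $k$ be Mat\'ern.
The sets $\cX_s=\{z\in\cX:s/2<\sigma_t(z)\le s\}$, for dyadic $s\in[b_T,1]$, partition $\cX$.
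Call a path regular if it satisfies the bounds of Lemma~\ref{lem:conf}, and the covering property of Lemma~\ref{lem:cover} with $\varepsilon=4ws$ for every such $s$.
Let $e_t$ be the posterior probability that $f$ is not regular. Then $\EE e_t\le T^{-10}$.

Suppose that regular paths $g,g'$ have maximizers $z,z'\in\cX_s$.
Since $|g-g'|\le2ws$ on $\cX_s$, we have $g(z)-g(z')\le4ws$.
So the near-optimal set of a single such $g$ contains all such maximizers $z'$.
Hence there is a Borel set $Z$ with $p(Z^c)\le e_t$ such that each $Z\cap\cX_s$ is covered by $\tO(1)$ balls of radius $s^{1/\nu}$.
For the SE kernel, take $Z=\cX$ and $e_t=0$.

\emph{Partitions.}
Let $N\lesssim1$ be the dimension bound in Lemma~\ref{lem:rank}.
For each $\delta\in[T^{-1/2},1]$, we claim that $Z$ splits into $J(\delta)\lesssim\delta^{-d/(2\nu)}$ Borel pieces $P$ with two properties:
\begin{itemize}
\item $F_P\le F_t\le2F_P$ on $P$ for some number $F_P$;
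\item on $P$, every $u_x$ is uniformly within $\delta F_P$ of a space $V_P$ of dimension at most $N$.
\end{itemize}
To see this, subdivide $Z\cap\cX_s$ by balls of radius $h=(c\delta s^2)^{1/(2\nu)}$; this step is skipped for the SE kernel.
The error in Lemma~\ref{lem:rank} is then at most $\delta\sigma_t^2/2$.
After division by $\sqrt{\sigma_t}$, it is at most $\delta F_t/2$.
Finally, split by the $O(\log T)$ dyadic levels of $F_t\in[b_T^{3/2},1]$.

Let $\varpi$ be a probability measure with $\varpi(P)>0$, and let $\varpi_P=\varpi(\cdot\mid P)$.
Let $\Lambda$ be the sum of squares of an orthonormal basis of $V_P$ in $L^2(\varpi_P)$.
Then $\int\Lambda\,d\varpi_P\le N$.
For $\varpi_P$-almost every $z$, we have $v(z)^2\le\Lambda(z)\|v\|_{\varpi_P}^2$ for all $v\in V_P$, and so
\begin{equation}\label{eq:lev}
|u_x(z)|\le\sqrt{\Lambda(z)}\bigl(\|u_x\|_{\varpi_P}+\delta F_P\bigr)+\delta F_P\qquad\text{for all }x\in\cX.
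\end{equation}

\emph{A coarse partition.}
Take $\delta_1=1/(4\sqrt N)$.
In each piece with $\varpi(P)>0$, pick $z$ satisfying \eqref{eq:lev} and $\Lambda(z)\le N$, and pick $x$ with $|u_x(z)|=F_t(z)$.
Then $\|u_x\|_{\varpi_P}\ge F_P/(2\sqrt N)$.
Summing over the pieces shows that, for every $\varpi$,
\begin{equation}\label{eq:coarse}
\int_ZF_t^2\,d\varpi\le16NJ(\delta_1)\max_x\|u_x\|_\varpi^2.
\end{equation}
With $\varpi=p$, this proves the second claim, and also the first claim if $M=\infty$.

\emph{A fine partition.}
Let $M<\infty$ and $\eta=1/(512C_2NJ(\delta_1))\gtrsim1$.
From now on, use the partition for $\delta_2=\eta/\sqrt N$, with $\Lambda$ defined from $\varpi=p$.
Let $P_j$ be the piece containing $z_j$, and set
\[
\hat F^2=\frac1M\sum_{j:z_j\in Z}F_{P_j}^2,\quad
\hat B=\frac1M\sum_{j:z_j\in Z}F_{P_j}^2\,1\{\Lambda(z_j)>N/\eta\},\quad
\hat W=\frac1M\sum_{j:z_j\in Z}\frac1{p(P_j)}.
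\]
By \eqref{eq:select} and \eqref{eq:coarse} with $\varpi=q$, we have $\|u\|_q^2\ge32\eta\hat F^2$.
If $\Lambda(z_j)\le N/\eta$, then \eqref{eq:lev} gives $u(z_j)^2\le2N\|u\|_p^2/(\eta\,p(P_j))+8\eta F_{P_j}^2$.
The other samples satisfy $u(z_j)^2\le4F_{P_j}^2$ in $Z$ and $u(z_j)^2\le1$ outside $Z$.
Therefore
\[
24\eta\hat F^2\le(2N/\eta)\hat W\|u\|_p^2+4\hat B+q(Z^c).
\]
Condition on which piece, or $Z^c$, contains each sample.
This fixes $\hat F$, and the conditional mean of $\hat B$ is at most $\eta\hat F^2$.
So $\hat B\le2\eta\hat F^2$ with conditional probability at least $1/2$.
On that event, $4\sqrt\eta\,\hat F\le(2N\hat W/\eta)^{1/2}\|u\|_p+q(Z^c)^{1/2}$.
Taking expectations and using $\EE_t\hat W\le J(\delta_2)$, we get
\[
2\sqrt\eta\,\EE_t\hat F\le\bigl(2NJ(\delta_2)\EE_t\|u\|_p^2/\eta\bigr)^{1/2}+\sqrt{e_t}.
\]
Finally, $\EE_t\hat F\ge\sum_Pp(P)F_P\ge(\EE_tF_t(x^*)-e_t)/2$, which proves the first claim.
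\end{proof}

\section{Proof for Section~\ref{sec:regret}}\label{app:regret}

We repeatedly use the convexity bound $S_{t+1}^{-2}-S_t^{-2}\ge2(S_t-S_{t+1})/S_t^3$.

\subsection{Upper Bounds on the BSR}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:mig}, at least $T/4$ indices $t\in[\lfloor T/2\rfloor,T)$ satisfy $\EE\sigma_t^2(x_{t+1})\le4C_1\gamma_T/T$.
For these, Lemma~\ref{lem:step}, Jensen's inequality and \eqref{eq:drift} give
\[
S_t\le C_\sigma\sqrt{\chi_T\gamma_T/T}+C_\sigma\bigl(\gamma_T(S_t-S_{t+1})\bigr)^{1/3}.
\]
If $S_T$ exceeds twice the first term, each such step increases $S_t^{-2}$ by at least $1/(C_\sigma\gamma_T)$, and so $S_T^2\le C_\sigma\gamma_T/T$.
In either case, $S_T\le C_\sigma\sqrt{\chi_T\gamma_T/T}$. Now apply (R1).
\end{proof}

From now on, Assumption~\ref{as:kernel} holds.
Given $\cD_t$, let $f'$ be an independent posterior copy of $f$.
Let $z=x^*$ and $z'$ be their maximizers, and let $\bar K,\bar K'$ be their constants from Lemma~\ref{lem:growth}.
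Write $\rho=\rho_t(z,z')\le2$ and $\kappa_t=\EE_t\bar K\ge1$.
Since $\EE_tf(z')\le\max_\cX\mu_t$, we have $\BSR_t\le\EE[f(z)-f(z')]$.

Except with conditional probability $2T^{-20}$, both paths satisfy Lemma~\ref{lem:conf}.
On this good event, the nonnegative gaps $f(z)-f(z')$ and $f'(z')-f'(z)$ sum to at most $2w\rho+2T^{-2}$.
As $\EE\sup_\cX f^2<\infty$, it follows that
\begin{equation}\label{eq:bsr}
\BSR_T\le\BSR_t\lesssim\EE\rho_t(z,z')+T^{-2}.
\end{equation}
On the good event, the definition of $K$ and the boundedness of $\cX$ also give
\begin{equation}\label{eq:dist}
|z-z'|^2\lesssim\min\{\bar K,\bar K'\}\,\rho\qquad\text{if }\rho\ge1/T.
\end{equation}
The function $v=k_t(\cdot,z)-k_t(\cdot,z')=(I+W_t)^{-1/2}(\phi_t(z)-\phi_t(z'))$ satisfies $\|v\|_\cH\le\rho$ and $v(z)-v(z')=\rho^2$.
For $\nu>2$, Lemma~\ref{lem:poly}(b) and the convexity of $\cX$ thus yield
\begin{equation}\label{eq:interp}
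\rho^2\lesssim|z-z'|\,a^{1-1/\nu}\rho^{1/\nu}\qquad\text{whenever }a\ge\max\{\sup\nolimits_\cX|v|,\,T^{-3}\rho\}.
\end{equation}
Take $a=m_t(z)+m_t(z')$ and combine \eqref{eq:dist} with \eqref{eq:interp}.
On the good event, we obtain
\begin{equation}\label{eq:rho}
\rho\lesssim(\bar K')^{1-\theta}m_t(z)^\theta+\bar K^{1-\theta}m_t(z')^\theta.
\end{equation}
This also holds when $\rho<1/T$, because $m_t\ge b_T^2$.
In each product, the two factors are independent given $\cD_t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $F_t\ge\sigma_t^{3/2}$, Lemma~\ref{lem:key} gives $s_t^3\lesssim G_t+e_t$.
Hence $S_t^3\lesssim S_t-S_{t+1}+T^{-10}$.
The last term can be dropped because $S_t\ge b_T$.
Thus $S_{t+1}^{-2}-S_t^{-2}\gtrsim1$, and
\begin{equation}\label{eq:S}
S_t\lesssim(t+1)^{-1/2}\qquad(0\le t\le T).
\end{equation}
With $\rho\le\sigma_t(z)+\sigma_t(z')$ and \eqref{eq:bsr}, this proves $\BSR_T\lesssim T^{-1/2}$ for every $\nu>0$.

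Now let $\nu>2$. H\"older's inequality and Lemma~\ref{lem:key} give
\[
\EE_t[m_t(z)^{2/3}]\le(\EE_tF_t(z))^{2/3}s_t^{1/3}\lesssim\bigl((G_t+e_t)s_t\bigr)^{1/3}.
\]
As $\theta\le2/3$, \eqref{eq:rho} and Jensen's inequality imply $\EE_t\rho\lesssim\kappa_t^{1-\theta}((G_t+e_t)s_t)^{\theta/2}+T^{-20}$.
By \eqref{eq:drift} and \eqref{eq:S}, some deterministic $t\in[\lfloor T/2\rfloor,T)$ has $\EE G_t\lesssim T^{-3/2}$.
For this $t$, H\"older's inequality yields
\[
\EE\rho\lesssim(\EE\bar K)^{1-\theta}(\EE G_t+\EE e_t)^{\theta/2}S_t^{\theta/2}+T^{-20}\lesssim T^{-\theta}.
\]
The theorem follows from \eqref{eq:bsr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rovr}]
Let $\bar\sigma_t=\max_\cX\sigma_t$.
By \eqref{eq:gain}, $0\le\Delta_t(x,\cdot)\le\sigma_t(x)/\sigma^2$.
So \eqref{eq:alg} implies $c_{t+1}\bar\sigma_t\le(c_{t+1}+\sigma^{-2})\sigma_t(x_{t+1})$, and \eqref{eq:mig} gives $\bar\sigma_T^2\lesssim\gamma_T/T$.
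Use \eqref{eq:dist} and \eqref{eq:interp} with $t=T$ and $a=\bar\sigma_T\rho$.
On the good event, they give $\rho\lesssim\bar K\bar\sigma_T^{2-2/\nu}$.
This also covers $\rho<1/T$, because $\bar\sigma_T\ge b_T$.
Now apply \eqref{eq:bsr} and $\EE\bar K\lesssim1$.
\end{proof}

\subsection{Lower Bound and BCR Bound}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By (R1) and $M_{t+1}\ge(t+1)^5$, we have $G_t\ge G_t^\star-C(t+1)^{-2}$.
Let $H_t=\EE_t[F_t(x^*)^2]\in[b_t^3,1]$.
Lemma~\ref{lem:key}, \eqref{eq:drift} and \eqref{eq:S} give
\begin{equation}\label{eq:H}
\sum_{t=n-1}^{T-1}\EE H_t\lesssim n^{-1/2}\qquad(1\le n\le T).
\end{equation}

\emph{The gain to second order.}
Put $a=\sigma_t(z)$, $a'=\sigma_t(z')$ and $\varrho_t=\EE_t[a-k_t(z,z')/a']\ge0$.
The integrand is at most $8\rho^2/\max\{a,a'\}$.
Indeed, it is at most $\rho^2/(2a')$, which suffices if $a\le2a'$.
If $a>2a'$, it is at most $2a$, while $\rho\ge a-a'\ge a/2$.
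Since $m_t^{2\theta}/\sigma_t\le F_t^{2\theta}b_t^{\theta-1}$, \eqref{eq:rho} and Jensen's inequality give
\begin{equation}\label{eq:varrho}
\varrho_t+H_t\lesssim\kappa_t^{2-2\theta}b_t^{\theta-1}H_t^\theta.
\end{equation}
Let $\bar\phi=\EE_t\phi_t(z)$. Then $\EE_tk_t(z,z')=\|\bar\phi\|^2$ and $\|\bar\phi\|\ge\langle\bar\phi,\EE_t[\phi_t(z')/a']\rangle=s_t-\varrho_t$.
By \eqref{eq:gain} with $x=z'$ and Cauchy--Schwarz,
\[
2\sigma^2G_t^\star\ge\EE_t\frac{k_t(z,z')^2}{a(1+a'^2/\sigma^2)}\ge\frac{(s_t-\varrho_t)_+^4}{s_t(1+\EE_t[a^2]/\sigma^2)}=:X^3.
\]
Bernoulli's inequality and $s_t\EE_t[a^2]\le\EE_t[a^3]\le H_t$ give $X\ge s_t-\frac43\varrho_t-H_t/(3\sigma^2)$.
Since $X^3\ge b_t^3+3b_t^2(X-b_t)$, we get
\[
G_t^\star\ge\frac{b_t^3}{2\sigma^2}+\frac{3(s_t-b_t)}{2(\sigma^2+t)}-Cb_t^2(\varrho_t+H_t).
\]
Also, $b_t-b_{t+1}\le b_t^3/(2\sigma^2)$.
Set $Y_t=(\sigma^2+t)(s_t-b_t)\ge0$, so that $Y_0=0$.
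Using \eqref{eq:drift} and $(y+1)(1-\frac3{2y})\le y$ for $y>0$, we obtain
\[
\EE_tY_{t+1}\le Y_t+C\bigl(\varrho_t+H_t+(t+1)^{-1}\bigr).
\]

\emph{Concentration of the queries.}
For $R\ge1$, let $\cE=\{\max_{t<T}\kappa_t\le R\}$.
Doob's inequality gives $\Pr(\cE^c)\lesssim1/R$.
Stop $Y_t$ when $\kappa_t$ first exceeds $R$, and apply \eqref{eq:varrho}.
By \eqref{eq:H} and concavity, the sum of $b_t^{\theta-1}\EE[H_t^\theta]$ over $t<T$ with $n\le t+1<2n$ is $\lesssim n^{(1-\theta)/2}n^{1-\theta}n^{-\theta/2}=n^{3/2-2\theta}$.
Summing over dyadic $n$ gives $\EE[Y_T1_\cE]\lesssim R^{2-2\theta}T^{3/2-2\theta}$.
As $b_T^{-2}-y^{-2}\le2(y-b_T)/b_T^3$, it follows that
\begin{equation}\label{eq:def}
\EE\bigl[\bigl(b_T^{-2}-\sigma_T^{-2}(x^*)\bigr)1_\cE\bigr]\lesssim(RT)^{2-2\theta}.
\end{equation}
Let $h$ be either $\ell$ or $h_T=\ell T^{(3\theta-2)/2}$; the two agree for the SE kernel. Define
\[
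v_0(x)=e^{-|x-x^*|^2/(2h^2)},\qquad v_1(x)=h^{-1}(x-\hat x_T)^{(1)}e^{-|x-\hat x_T|^2/(2h^2)}.
\]
Their squared $\cH$-norms are $O(1)$ for the SE kernel and $O(h^{-2\nu})$ for Mat\'ern kernels, hence $O(T^{2-2\theta})$ in all cases.
By \eqref{eq:var} with $v_0$,
\[
b_T^{-2}-\sigma_T^{-2}(x^*)\ge\sigma^{-2}\sum_{i\le T}\bigl(1-v_0(x_i)^2\bigr)-\|v_0\|_\cH^2.
\]
With $1-e^{-y}\ge\frac12\min\{1,y\}$ and \eqref{eq:def}, we conclude that
\begin{equation}\label{eq:conc}
\EE\Bigl[1_\cE\sum_{i\le T}\min\{1,|x_i-x^*|^2/h^2\}\Bigr]\lesssim(RT)^{2-2\theta}.
\end{equation}

\emph{The BCR bound.}
We have $f(x^*)-f(x_i)\le|x_i-x^*|\sup_\cX|\nabla f|$.
The supremum has Gaussian tails, so truncating it at $C\sqrt{\log T}$ costs $O(1)$ in the BCR.
Then \eqref{eq:conc} with $h=\ell$ and Cauchy--Schwarz give $\BCR_T\lesssim T/R+\sqrt T(RT)^{1-\theta}$.
Take $R=T^{(2\theta-1)/(4-2\theta)}$.

\emph{The lower bound.}
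There are $r_0,\delta>0$ such that, with probability at least $2\delta$, the ball of radius $2r_0$ about $x^*$ lies in $\cX$.
To see this, write $f=g+\xi\phi(x_0)$ for an interior point $x_0$, with $\xi$ standard normal and independent of $g$.
For fixed $g$, the maximizer tends to $x_0$ as $\xi\to\infty$.

For suitable constants, the following hold together with probability at least $1-\delta$:
\begin{itemize}
\item $|\partial_1^2f|\le C_3$ on $\cX$, because the paths are $C^2$;
\item $|\hat x_T-x^*|^2\le K(f(x^*)-f(\hat x_T))\lesssim T^{-\theta}$, by Lemma~\ref{lem:growth}, Theorem~\ref{thm:main} and Markov's inequality;
\item $\sum_i\min\{1,|x_i-x^*|^2/h_T^2\}\lesssim T^{2-2\theta}$, by \eqref{eq:conc} with a polylogarithmic $R$;
\item $|\partial_1f(\hat x_T)|^2\ge cV$ with $V=\operatorname{Var}(\partial_1f(\hat x_T)\mid\cD_T)$, because this derivative is Gaussian given $\cD_T$.
\end{itemize}
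On this event, with $h=h_T$,
\[
\sum_iv_1(x_i)^2\le2\sum_i\min\{1,|x_i-x^*|^2/h_T^2\}+2T|\hat x_T-x^*|^2/h_T^2\lesssim T^{2-2\theta}+T^{3-4\theta}.
\]
The first term dominates because $\theta>1/2$.
So \eqref{eq:var} with $v_1$ gives $V\gtrsim h_T^{-2}T^{2\theta-2}\gtrsim T^{-\theta}$.

Thus there is a deterministic $g_T\to0$ with $g_T^2\gtrsim T^{-\theta}$ such that, with probability at least $\delta$, the four properties hold, $|\partial_1f(\hat x_T)|\ge g_T$, and the ball of radius $r_0$ about $\hat x_T$ lies in $\cX$.
A step of length $g_T/C_3\le r_0$ from $\hat x_T$ along the first coordinate, in the ascending direction, then increases $f$ by at least $g_T^2/(2C_3)$.
Hence $\BSR_T\ge\delta g_T^2/(2C_3)\gtrsim T^{-\theta}$.
\end{proof}

\end{document}
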